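# Two Random Words Suffice: From Word Mover's Embedding Back to Word Mover's Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The Word Mover's Embedding (WME) represents a text by its Word Mover's Distances (WMD) to short random documents. Its inner products converge to a kernel, but how much of WMD this kernel retains has been left open. We prove that once random documents may have two words, the kernel distance is at least a constant times $\mathrm{WMD}^{7/2}$. The exponent is independent of the text length, the word weights and the word dimension, and it is optimal for two words. With one random word no such exponent exists. We also determine exactly when the kernel distance is bi-Lipschitz equivalent to WMD on texts of $L$ tokens: the maximal random length must exceed $L/2$, and this suffices apart from three exceptions.

## 1 Introduction

A vector representation of text should keep different documents apart. The Word Mover's Distance (Kusner et al., 2015) measures how different two documents are by transporting the word vectors of one onto those of the other. Wu et al. (2018a) turned this distance into features by comparing each text with random documents of at most $D$ words. Their method is fast because $D$ is much smaller than the text length $L$.

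Their theory does not say what is lost when $D$ is small. Their convergence theorem compares the embedding with its kernel, and their argument relating the kernel to WMD assumes $D\ge L$. Their experiments, however, show that one random word is too few and that a handful is usually enough.

In this paper we ask how well the kernel distance controls WMD for each $D$. A random document with $D$ equally weighted words cuts a text into $D$ parts of equal mass and sums a smooth function over each part. Two different sets of $L/D$ points can share all moments of degree below $L/D$. One might therefore expect the kernel distance to be as small as $\mathrm{WMD}^{L/D}$ in high dimension.

We show that the exponent is at most $7/2$ as soon as $D\ge2$. Further words then help little for a long time: the exponent stays at least $5/2$ up to $D=L/3$, and reaches $1$ only beyond $D=L/2$. These are worst-case geometric statements. They agree with the reported experiments, but make no claim about classification accuracy.

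## 2 Word Mover's Distance and Word Mover's Embedding

After rescaling, all word vectors lie in $Q=[-1,1]^d$, and we assume $d\ge3$. We write $\sigma(f)=\int f\,d\sigma$. Constants may depend on $L$, $d$, $D$ and the kernel parameter $\gamma>0$.

**Documents.** Let $\mathcal P_L$ be the set of probability measures on $Q$ with at most $L$ atoms. This allows any weighting, including TF-IDF. Let $\mathcal X_L\subset\mathcal P_L$ consist of the texts $\frac1L\sum_{i=1}^L\delta_{p_i}$ with $L$ tokens, repetitions allowed. The distance $W=\mathrm{WMD}$ is the optimal transport cost for the Euclidean ground distance.

**Word Mover's Embedding.** As in Wu et al. (2018a), a random document $\omega$ has a length uniform in $\{1,\dots,D\}$. Its words are independent, uniform in $Q$, and equally weighted. Set
$$\phi_\omega(x)=e^{-\gamma W(x,\omega)},\qquad k(x,y)=\mathbb E\,\phi_\omega(x)\phi_\omega(y),\qquad Z(x)=R^{-1/2}\big(\phi_{\omega_i}(x)\big)_{i=1}^R .$$
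For two documents let $G(\omega)=W(x,\omega)-W(y,\omega)$. Since $W$ is bounded, the kernel distance $\rho_D$ satisfies
$$\rho_D(x,y)^2:=k(x,x)+k(y,y)-2k(x,y)\asymp\mathbb E\,G(\omega)^2 .$$
The triangle inequality gives $|G|\le W(x,y)$ and $\rho_D\le\gamma W$. We study the reverse direction through
$$\alpha(L,D)=\inf\{\alpha:\ \rho_D\ge cW^\alpha\text{ on }\mathcal X_L\text{ for some }c>0\}.$$

## 3 Recovering WMD from the Word Mover's Kernel

### 3.1 What Two Words Measure

Put $g_u(v)=|v-u|$. For $u=(u_1,u_2)$, order the words of $x$ by the value of $h_u=g_{u_1}-g_{u_2}$. Let $x^{\rm lo}$ be the lowest half of the mass in this order, splitting an atom if necessary. It is optimal to send $x^{\rm lo}$ to $u_1$ and the rest to $u_2$. Hence
$$G(u_1,u_2)=(x-y)(g_{u_2})+(x^{\rm lo}-y^{\rm lo})(h_u).\tag{1}$$
The text is cut only at its median, and the location of that cut depends on the text.

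### 3.2 Stability of the Kernel

**Theorem 1.** *Let $D\ge2$. There is $c>0$ such that for all $x,y\in\mathcal P_L$,*
$$\mathbb P\big\{|G(\omega)|\ge c\,W(x,y)^3\big\}\ \ge\ c\,W(x,y).$$
*Consequently $\rho_D(x,y)\ge c'\,W(x,y)^{7/2}$.*

The proof is in Appendix A. Its idea is to move the two random words until the order is reversed. The lower half then becomes the upper half through a series of exchanges, each trading mass $\mu$ between two words $p$ and $q$. The location of an exchange reveals the midpoint of $p$ and $q$, and its size reveals $\mu(q-p)$. A cubic term is needed to separate $\mu$ from $|q-p|$. At scale $\varepsilon$ this term has size $\varepsilon^3$ and is visible with probability $\varepsilon$, which gives the exponent $3+\frac12$.

## 4 Effects of $D$ and $R$ on WME

**Effects of $D$.** The next theorem shows that $7/2$ is optimal for two words and describes the other lengths.

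**Theorem 2.** *Let $d\ge6$.*

| | Range | Exponent |
|---|---|---|
| (a) | $D=1$ | $\alpha\ge\min\{L,\,1+d/2\}$ |
| (b) | $D=2$, with $L\ge80$ even | $\alpha=7/2$ |
| (c) | $2\le D\le L/3$ | $5/2\le\alpha\le7/2$ |
| (d) | $L/3<D\le L/2$, with $L\ge18$ | $\alpha=2$ |

*(e) We have $\rho_D\asymp W$ on $\mathcal X_L$ if and only if $D>L/2$ and*
$$(L,D)\notin\{(3,2),(5,3),(7,4)\}.$$
*In all other cases $\alpha\ge2$.*

The basic example for (b) has at most six distinct words per text. For $D=2$, Theorem 1 is therefore sharp on every $\mathcal P_L$ with $L\ge6$.

**Effects of $R$.** The informative random documents can be rare, and this sets the number of features needed.

**Theorem 3.** *Let $D\ge2$ and $\eta,\beta\in(0,\frac12)$. If $R\ge C\eta^{-1}\log\frac1{\eta\beta}$, then with probability at least $1-\beta$,*
$$|Z(x)-Z(y)|\ge c\,W(x,y)^{7/2}\quad\text{for all }x,y\in\mathcal P_L\text{ with }W(x,y)\ge\eta .$$
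*If $d\ge6$, $L\ge4D$ and $R=o(1/\eta)$, then for every fixed $c>0$ this conclusion fails with probability tending to $1$ as $\eta\to0$.*

**Effects of the weights.** On $\mathcal X_L$ the loss comes from giving the random words equal weights.

**Proposition 4.** *Give two-word random documents the weights $(\lambda,1-\lambda)$, with $\lambda$ uniform in $[0,1]$. The resulting kernel distance is bi-Lipschitz equivalent to $W$ on every $\mathcal X_L$.*

These results are proved in Appendices B and C.

## 5 Related Work

WME is an instance of the D2KE construction (Wu et al., 2018b). The closest analysis to ours is that of Davidson and Dym (2025), and $\alpha$ is their lower Hölder exponent in expectation. They obtain the exponent $3/2$ for sums of random ReLU units, at least $L$ for sums of smooth units, and $1$ for sorting. Theorem 2(a) adapts their moment-matching example and serves as a baseline.

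Bi-Lipschitz embeddings of multisets are known from sorting (Balan et al., 2022; Amir and Dym, 2024) and from max filtering, whose templates are as long as the input (Cahill et al., 2024). Proposition 4 uses the sorting mechanism. These constructions, like random ReLU thresholds, can cut the input at every rank. Theorem 1 needs only the median cut, and Theorem 2(e) finds how short equally weighted templates can be.

Liu and Pagès (2020) show that quantization error functions determine a measure and characterize Wasserstein convergence. Their results are qualitative, and the masses of their cells are unconstrained. For sliced distances between general measures, the sharp comparison exponents deteriorate with the dimension (Carlier et al., 2025; Niles-Weed and Shkrob, 2026).

Arguing along sequences of colliding atoms is familiar from mixture identifiability (Heinrich and Kahn, 2018). The two texts in our sharp example have the same distance-to-measure function at mass $1/2$ (Chazal et al., 2011). Brécheteau (2017) discusses when that function determines a measure.

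## 6 Conclusion

Two random words give the Word Mover's Kernel a Hölder inverse whose exponent is independent of length and dimension. A Lipschitz inverse needs random documents more than half as long as the text, unless their weights are randomized. We have not determined the exact exponent for $3\le D\le L/3$. Our constants come from compactness, so their dependence on $L$ and $d$ also remains open.

## Appendix A: Proof of Theorem 1

### A.1 Sequences of Documents

Consider a sequence $x_n\ne y_n$ in $\mathcal P_L$, and put $\varepsilon=W(x_n,y_n)$. We suppress $n$, and $O$ and $o$ refer to $n\to\infty$. We will pass to subsequences finitely many times.

Let $P$ be the union of the two supports. We may assume that $P$ consists of a fixed number of labelled points, that each point converges, and that the direction of each difference converges. Let $K$ be the set of limit points and $N=\max\{|P|,4\}$.

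Fix disjoint balls around the points of $K$. Let $\mathcal H$ be the space of functions that are polynomials of degree below $N$ on each ball. For odd $d$ we also require $\Delta^{(d+1)/2}f=0$, an equation that $g_u$ satisfies away from $u$. In either case $\mathcal H$ contains all cubic polynomials.

Fix a Euclidean norm $\|\cdot\|$ on the dual $\mathcal H^*$. It induces a seminorm on signed measures on $P$. For $u\notin K$, the Taylor polynomials of $g_u$ at the points of $K$ form an element $J_u\in\mathcal H$. For $T\in\mathcal H^*$, the function $U_T(u)=T(J_u)$ is analytic on $\mathbb R^d\setminus K$.

**Lemma 1.**

1. *Uniformly over signed measures $\sigma$ on $P$, and locally uniformly in $u\notin K$, we have $\sigma(g_u)=\sigma(J_u)+o(1)\|\sigma\|$. The same holds for gradients in $u$.*
2. *If $T\ne0$, then $U_T$ is not constant.*
3. *Given sequences $\sigma^1,\dots,\sigma^j$ of signed measures on $P$, there is a subsequence along which, for almost every $(u_1,\dots,u_j)$,*
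$$\max_i\|\sigma^i\|=O\Big(\Big|\sum_i\sigma^i(g_{u_i})\Big|\Big).$$

*Proof.* (1) We use Kergin interpolation (Kergin, 1980; Micchelli, 1980). Given $N$ nodes, possibly repeated, and a function $f$ smooth near their convex hull, it gives a polynomial of degree below $N$ that agrees with $f$ at the nodes. This polynomial is linear in $f$ and jointly continuous in the nodes and in $f\in C^{N-1}$. It is the Taylor polynomial when the nodes coincide. It satisfies every equation $q(\partial)f=0$, with $q$ a homogeneous polynomial, that $f$ satisfies.

Interpolate $g_u$ in each ball at the points of $P$ there, repeating nodes as needed. We get an element of $\mathcal H$ that equals $g_u$ on $P$ and converges to $J_u$, together with its gradient in $u$.

(2) Extend $T$ to a distribution supported on $K$, so that $U_T=T*|\cdot|$ off $K$. If $U_T$ is constant, then $T*|\cdot|=\text{const}+S$ with $S$ supported on $K$.

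For odd $d$, $\Delta^{(d+1)/2}|\cdot|$ is a nonzero multiple of $\delta_0$. So $T$ is a multiple of $\Delta^{(d+1)/2}S$ and vanishes on $\mathcal H$.

For even $d$, we get $\widehat T(\xi)=c_d|\xi|^{d+1}\widehat S(\xi)$ for $\xi\ne0$. Both transforms are entire and $d+1$ is odd. Restricting to lines through the origin gives $\widehat T=0$.

(3) If the maximum vanishes along a subsequence, there is nothing to prove. Otherwise divide by it and pass to limits $T_i$, not all zero. By (1), the normalized sum tends to $\sum_iU_{T_i}(u_i)$. By (2), this is a nonzero analytic function on a connected domain, so it is nonzero almost everywhere. ∎

### A.2 Where the Order Changes

For $p\ne q$ in $P$, the measure $\nu_{pq}=(\delta_q-\delta_p)/|q-p|$ converges in $\mathcal H^*$ to some $\nu\ne0$. Let $\bar p$, $\bar q$, $e$ be the limits of $p$, $q$ and $(q-p)/|q-p|$. According to whether $\bar p\neq\bar q$ or $\bar p=\bar q$,
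$$U_\nu(u)=\frac{|\bar q-u|-|\bar p-u|}{|\bar q-\bar p|}\qquad\text{or}\qquad U_\nu(u)=e\cdot\frac{\bar p-u}{|\bar p-u|}.$$
Let $\Omega_\nu$ be the complement of $K$ and of the line $\bar p+\mathbb Re$. It is connected, and $\nabla U_\nu\ne0$ on it. Thus the *wall*
$$S_\nu=\{(u_1,u_2)\in\Omega_\nu^2:\ U_\nu(u_1)=U_\nu(u_2)\}$$
is an analytic hypersurface.

Call $u=(u_1,u_2)$ *regular* if it lies in $\Omega_\nu^2\setminus S_\nu$ for every pair. By Lemma 1(1), near a regular point and for large $n$, the function $h_u$ orders $P$ in one fixed way, and
$$|h_u(p)-h_u(q)|\ge c|p-q|\qquad(p,q\in P).\tag{2}$$

**Lemma 2.** *Suppose that $T(1)=0$ and $T\notin\mathbb R\nu$. The set of points of $S_\nu$ with $U_T(u_1)=U_T(u_2)$ lies in a countable union of submanifolds of $\mathbb R^{2d}$ of codimension at least two.*

*Proof.* Otherwise, by analyticity, the equality holds on an open piece of $S_\nu$. The projection of this piece to $u_1$ is open, and on it $\nabla U_T$ is parallel to $\nabla U_\nu$. By analyticity the gradients are parallel throughout $\Omega_\nu$.

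For $|t|<1$, the level set $\{U_\nu=t\}\cap\Omega_\nu$ is a hyperboloid sheet, a cone or a hyperplane, with finitely many points removed. It is connected since $d\ge3$, so $U_T$ is constant on it. It reaches infinity in every unit direction $\theta$ with $-e\cdot\theta=t$.

Since $T(1)=0$, we have $U_T(u)=-b\cdot u/|u|+o(1)$ as $|u|\to\infty$, where $b$ is $T$ applied to the coordinate functions. So $b\cdot\theta$ is constant on these directions, which forces $b=ae$ for some $a$. Hence $U_T=aU_\nu$, and Lemma 1(2) gives $T=a\nu$, a contradiction. ∎

### A.3 Proof of the Theorem

If the theorem fails, there is a sequence with
$$\mathbb P\{|G|\ge2^{-n}\varepsilon^3\}\le2^{-n}\varepsilon.\tag{3}$$
For a signed measure of mass zero, write $\|\sigma\|_{\rm KR}=\sup\{\sigma(f):f\text{ is 1-Lipschitz}\}$. On a line, this is the $L^1$ norm of the distribution function.

**Step 1: One random word.** By (3) and Borel–Cantelli, $(x-y)(g_u)=o(\varepsilon^3)$ for almost every $u\in Q$. Lemma 1(3) gives
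$$\|x-y\|=o(\varepsilon^3).\tag{4}$$
In particular, the masses of $x$ and $y$ near each point of $K$ agree in the limit, so $\varepsilon\to0$.

**Step 2: A path that reverses the order.** Let $\mathcal F$ consist of all measures $\delta_q-\delta_p$ and, for each ordering of $P$, the difference $x^{\rm lo}-y^{\rm lo}$. This is a finite family of sequences of measures of mass zero. For each $\sigma\in\mathcal F$ and each pair $(p,q)$, write
$$\sigma=a\,\nu_{pq}+\sigma^\perp,$$
with the two terms orthogonal in $\mathcal H^*$. We may assume that either $\|\sigma^\perp\|=0$ for all $n$, or $\sigma^\perp/\|\sigma^\perp\|$ converges to some $T$. Such a $T$ satisfies the hypotheses of Lemma 2.

Draw $u(0)$ and $u(1)$ independently and uniformly from $Q^2$. Let $u(\tau)$, $0\le\tau\le1$, be the segment between them, and put $h_\tau=h_{u(\tau)}$. Almost surely:

- The endpoints are regular, the segment stays in every $\Omega_\nu^2$, and it avoids the finitely many sets given by Lemma 2. Here we use that a generic segment misses a set of codimension two.
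- The segment meets every wall transversally, by Sard's theorem.
- We have $|G(u(\tau))|<2^{-n}\varepsilon^3$ outside a set of times of length $o(\varepsilon)$. Indeed, the density of $u(\tau)$ is bounded uniformly in $\tau$. By (3), the expected length of that set, divided by $\varepsilon$, is summable in $n$.

Swapping $u_1$ and $u_2$ negates $h_u$. So with positive probability, $h_0$ and $h_1$ order $P$ oppositely for all large $n$. Fix a segment with all these properties.

Let $z(\tau)=x^{\rm lo}-y^{\rm lo}$ for the order given by $h_\tau$. By (1), (4) and Lemma 1(1),
$$z(\tau)(h_\tau)=o(\varepsilon^3)\quad\text{uniformly outside a set of length }o(\varepsilon).\tag{5}$$

Each function $\tau\mapsto\nu_{pq}(h_\tau)$ converges in $C^1$ to a function whose zeros are simple and interior. Its zeros, the *crossing times* of $(p,q)$, are therefore eventually fixed in number and convergent. If $\tau_0$ is one of them and $\tau-\tau_0=o(1)$, then for $\sigma\in\mathcal F$,
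$$\sigma(h_\tau)=a(\tau-\tau_0)\big(b_1+o(1)\big)+\|\sigma^\perp\|\big(b_2+o(1)\big).\tag{6}$$
Here $b_1\ne0$ by transversality, and $b_2\ne0$ because the segment avoids the sets of Lemma 2. If $\|\sigma^\perp\|=0$, take $b_2=1$. Also, for a polynomial $f$ of degree at most three with bounded coefficients,
$$f(p)=f(q)\quad\Longrightarrow\quad|\sigma(f)|\le C\|\sigma^\perp\|.\tag{7}$$

**Step 3: Groups of crossings.** We may assume that the orders met along the segment do not depend on $n$. We may also assume that each difference of crossing times, divided by $\varepsilon$, converges in $[-\infty,\infty]$. Put two crossings in the same *group* if their times differ by $o(\varepsilon)$. On each side of a group there is an interval of length $c\varepsilon$ without crossings. Let $z^-$ and $z^+$ be the values of $z$ on these intervals, and put $w=z^+-z^-$.

Let $(p,q)$ cross in this group at time $\tau_0$. In either interval choose two times that satisfy (5) and are at distance comparable to $\varepsilon$. For $\sigma=z^\pm$, equation (6) gives two linear equations in $a\varepsilon$ and $\|\sigma^\perp\|$. Their coefficients are bounded, and their determinant is bounded away from zero. Both unknowns are therefore $o(\varepsilon^3)$. Hence
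$$\|w\|=o(\varepsilon^2),\qquad w(f)=o(\varepsilon^3)\ \text{ for every $f$ as in (7)}.\tag{8}$$

Next, *all pairs that cross in the group have the same midpoint up to $o(\varepsilon)$*. Let $(p',q')$ be a second such pair, and let $m,m'$ be the two midpoints. Apply (6) to $\sigma=\delta_{q'}-\delta_{p'}$ at the crossing time of $(p',q')$. The left side is zero and $a=O(|q'-p'|)$, so $\|\sigma^\perp\|=o(\varepsilon)|q'-p'|$.

If $m'\neq m$, choose a symmetric orthogonal matrix $H$ taking the direction of $m'-m$ to that of $q'-p'$. The quadratic $f(v)=(v-m)^{\mathsf T}H(v-m)$ satisfies
$$f(p)=f(q),\qquad \sigma(f)=2|q'-p'|\,|m'-m|.$$
By (7), $|m'-m|=o(\varepsilon)$.

**Step 4: Each group has $\|w\|_{\rm KR}=o(\varepsilon)$.** Across the group, let $x^{\rm lo}$ lose a total mass $\mu$ at some points and gain it at others. If it loses mass at $p$ and gains mass at $q$, then $p$ precedes $q$ before the group and follows it afterwards. So every such pair crosses in the group. By the midpoint property, the losing points are within $o(\varepsilon)$ of each other, and so are the gaining points.

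The same holds for $y$. After moving atoms by $o(\varepsilon)$, the measure $w$ therefore becomes
$$\mu(\delta_q-\delta_p)-\mu'(\delta_{q'}-\delta_{p'}),$$
where both pairs cross in the group. If a mass is zero, choose any crossing pair for it.

Write $q-p=\ell e$ and $q'-p'=\ell'e'$ with $e,e'$ unit vectors. By symmetry assume $\ell\ge\ell'$. If $\ell=o(\varepsilon)$ we are done, so assume along a subsequence that $\ell\ge c\varepsilon$. Testing (8) on linear functions gives $\mu\ell e-\mu'\ell'e'=o(\varepsilon)$. Thus
$$\mu\ell-\mu'\ell'=o(\varepsilon),\qquad\mu'\ell'|e-e'|=o(\varepsilon).\tag{9}$$
Together with the midpoint property, this gives $\|w-\bar w\|_{\rm KR}=o(\varepsilon)$ for
$$\bar w=\mu(\delta_{m+\ell e/2}-\delta_{m-\ell e/2})-\mu'(\delta_{m+\ell'e/2}-\delta_{m-\ell'e/2}).$$

Take the cubic $f=s(s^2-\ell^2/4)$, where $s=e\cdot(v-m)$. It vanishes at $p$ and $q$, and it is $O(\ell^2)$-Lipschitz on a ball containing the supports of $w$ and $\bar w$. By (8),
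$$\tfrac14\mu'\ell'(\ell^2-\ell'^2)=\bar w(f)=o(\varepsilon^3)+o(\varepsilon\ell^2)=o(\varepsilon\ell^2).$$
Replacing $\mu'\ell'$ by $\mu\ell$, as (9) allows, we get $\mu(\ell-\ell')=o(\varepsilon)$. Therefore
$$\|\bar w\|_{\rm KR}=\mu(\ell-\ell')+|\mu-\mu'|\ell'\le2\mu(\ell-\ell')+|\mu\ell-\mu'\ell'|=o(\varepsilon).$$

**Step 5: The contradiction.** Summing over the groups gives $\|z(0)-z(1)\|_{\rm KR}=o(\varepsilon)$. Since the order has been reversed, $z(1)$ is the difference of the upper halves for $h_0$.

Let $F_x,F_y$ be the distribution functions of $h_0$ under $x,y$. The image under $h_0$ of the lower half of $x$ minus its upper half has distribution function $\frac12-|F_x-\frac12|$. Since $h_0$ is 2-Lipschitz,
$$\int\Big|\,|F_x-\tfrac12|-|F_y-\tfrac12|\,\Big|=o(\varepsilon).$$
The integrand equals $|F_x-F_y|$ except where $F_x$ and $F_y$ lie strictly on opposite sides of $\frac12$. By monotonicity, $F_x-F_y$ has a single sign on that set. Moreover, by (4),
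$$\int(F_x-F_y)=-(x-y)(h_0)=o(\varepsilon).$$
It follows that $\int|F_x-F_y|=o(\varepsilon)$. By (2), $W(x,y)\le C\int|F_x-F_y|=o(\varepsilon)$, a contradiction. ∎

## Appendix B: Lower Bounds in Theorem 2

Let $x\ne y$ be documents on the real line. Call them *$\kappa$-matched* if, for every fraction $i/j\le1$ with $j\le D$, their leftmost portions of mass $i/j$ have equal moments of all degrees below $\kappa$.

Place them in $Q$ by $s\mapsto rse$, where $e$ is a unit vector and $r\to0$. Their distance is then a constant times $r$. For random words $u_i$, put
$$\theta_i=u_i/|u_i|,\qquad t=\min\{1,\ r/\min_i|u_i|\}.$$
Let $B$ be the event that $|e\cdot(\theta_i-\theta_j)|\le C_0t$ for some $i\ne j$, where $C_0$ is a large constant.

**Lemma 3.** *We have $\mathbb E\,t^a=O(r^a)$ for $0\le a<d$, and $\mathbb E[t^a\mathbf 1_B]=O(r^{a+1})$ for $0\le a<d-1$. For $\kappa$-matched documents, $|G|\le Crt^{\kappa-1}$ outside $B$. If $\kappa\ge2$, then $|G|\le Crt$ always.*

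*Proof.* The uniform law on $Q$ is at most a constant times the uniform law on a centred ball, so we may use the latter. The first bound holds because $|u|^{-a}$ is integrable. Given the radii, the variables $e\cdot\theta_i$ are independent with bounded density. So $B$ has conditional probability $O(t)$, which gives the second bound.

If $t$ is bounded below, the bounds on $G$ follow from $|G|\le W(x,y)$. For small $t$, the cost $s\mapsto|rse-u_i|$ has derivative $r(-e\cdot\theta_i+O(t))$. It differs from its Taylor polynomial of degree $\kappa-1$ by $O(rt^{\kappa-1})$.

Outside $B$, all differences of these costs are strictly monotone. By an exchange argument, the optimal plans cut both texts into consecutive blocks of equal mass and assign the blocks in the same order. The Taylor polynomials then cancel.

For the last bound, replace each cost by its linear Taylor polynomial, with error $O(rt)$. For linear costs such a block plan is always optimal, and the two values agree. ∎

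**Parts (a) and (c).** Take a polynomial of degree $\kappa\geq 1$ with simple real roots, and perturb its constant term. By Newton's identities, the two sets of roots have equal power sums of degree below $\kappa$. Append $L-\kappa$ common tokens to their right. The resulting texts are $\kappa$-matched whenever $\kappa\le L/D$.

For $D=1$, take $\kappa=L$. The event $B$ is empty, so $\mathbb EG^2=O(r^{2+a})$ whenever $0\le a\le2L-2$ and $a<d$. This proves (a).

For $D\le L/3$, take $\kappa=3$. Then
$$\mathbb EG^2\le Cr^2\big(\mathbb Et^4+\mathbb E[t^2\mathbf 1_B]\big)=O(r^5).$$
Together with Theorem 1, this proves (c).

**The bound $\alpha\ge2$ in (d) and (e).** Every 2-matched pair has $\mathbb EG^2=O(r^4)$. We have just constructed such a pair for $D\le L/2$.

In the three exceptional cases there are respectively $2$, $4$ and $6$ fractions in $(0,1]$ with denominator at most $D$. Being 2-matched with the text $(1,2,\dots,L)$ thus imposes only $L-1$ homogeneous linear conditions on a small perturbation of its tokens. A nonzero solution exists.

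**Part (b).** Take the following texts of 80 tokens:
$$80x=11(\delta_{-4}+\delta_4)+26(\delta_{-2}+\delta_2)+6\delta_0,$$
$$80y=2(\delta_{-5}+\delta_5)+24(\delta_{-3}+\delta_3)+14(\delta_{-1}+\delta_1).$$
In both texts, the 40 largest tokens have power sums $96$, $280$, $912$ in degrees $1$, $2$, $3$. By symmetry the texts are 4-matched for $D=2$.

Sort the tokens $s_1\le\dots\le s_{80}$ of each text, and pair $s_i$ with $s_{i+40}$. Let $m_i$ be the midpoint and $\ell_i$ the length of this pair.

| Midpoint | $-2$ | $-1$ | $0$ | $1$ | $2$ |
|---|---|---|---|---|---|
| $x$: number of pairs × length | $3\times4$ | $8\times6$ | $18\times4$ | $8\times6$ | $3\times4$ |
| $y$: number of pairs × length | $2\times6$ | $12\times4$ | $12\times6$ | $12\times4$ | $2\times6$ |

The 40 smallest values of $(s-a)^2$ occur on consecutive tokens. Shifting this window past $s_i$ changes their sum by $2\ell_i(m_i-a)$, and the $m_i$ are nondecreasing. So the smallest sum is
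$$\sum_{i\le40}(s_i-a)^2+2\sum_{i\le40}\ell_i\min\{0,\ m_i-a\}.$$
The products in each column of the table agree, so this sum is the same for both texts. Taking complements gives the same conclusion for concave quadratics, and taking limits gives it for linear functions.

The two transport values thus agree whenever both costs are quadratic in $s$. Taylor expansion then gives $|G|\le Crt^2$ always. Since $d\ge6$ and $t\le1$,
$$\mathbb EG^2\le Cr^2\big(\mathbb Et^6+\mathbb E[t^4\mathbf 1_B]\big)=O(r^7).$$
For larger even $L$, add equally many tokens at $-5$ and at $0$ to both texts. This adds common pairs $(-5,0)$ at the start of both lists and leaves the other pairs unchanged. Together with Theorem 1, this proves (b). ∎

## Appendix C: Remaining Proofs

### C.1 Upper Bounds in Theorem 2(d) and (e)

Let $\alpha\in\{1,2\}$, and suppose that $\rho_D\le2^{-n}\varepsilon^\alpha$ along a sequence in $\mathcal X_L$. Then $G=o(\varepsilon^\alpha)$ almost surely, and $\varepsilon\to0$ as in Step 1.

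Fix a regular point $(a,b)$ in the interior of $Q^2$, and put $h=g_a-g_b$. List the tokens of $x$ as $p_1,\dots,p_L$ and those of $y$ as $q_1,\dots,q_L$, in increasing order of $h$. Sorted matching is optimal on a line, so (2) gives $p_i-q_i=O(\varepsilon)$. We will show that $p_i-q_i=o(\varepsilon)$ for all $i$, which is a contradiction.

For $0\le t\le L$ define
$$A(t)=\int_0^t\big(\delta_{p_{\lceil s\rceil}}-\delta_{q_{\lceil s\rceil}}\big)\,ds .$$
Call $t$ *known* if $\|A(t)\|=o(\varepsilon^\alpha)$. Since $A$ is affine on each interval $[i,i+1]$, two known points there make the whole interval known.

**Lemma 4.** *Every point of $E=\{Li/j:\ 1\le j\le D,\ 0\le i\le j\}$ is known.*

*Proof.* For $j$ random words there are optimal plans with entries in $\frac1{Lj}\mathbb Z$, and there are finitely many such plans. Apply Lemma 1(3) to each pair of them. For almost every $\omega$, the parts of $x$ and $y$ sent to any one word then differ by $o(\varepsilon^\alpha)$ in $\|\cdot\|$.

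Choose such an $\omega$ with $i$ words near $a$ and $j-i$ words near $b$. For $u$ near $a$ and $u'$ near $b$, the function $g_u-g_{u'}$ orders $P$ as $h$ does. By an exchange argument, the words near $a$ together receive the lowest mass $i/j$. Summing over these words proves the claim. ∎

The set $E/L$ is the Farey sequence of order $D$, and it is symmetric about $1/2$. If consecutive terms have reduced denominators $j,j'$, then $j+j'>D$ and the corresponding gap of $E$ has length $L/(jj')$ (Hardy and Wright, 1979). Except in the two end gaps, $j,j'\ge2$.

**Part (e), with $\alpha=1$.** It suffices to show that all integers are known, because testing $A(i)-A(i-1)$ on linear functions then gives $p_i-q_i=o(\varepsilon)$. This is immediate if $D\ge L$. Otherwise there are two cases.

- If $L\le2D-2$, then $L/D$ and $L/(D-1)$ lie in $[1,2]$. So $1$ and $2$ are known.
- If $L=2D-1$ and $D\ge5$, then $L/(D-1)$ and $L/(D-2)$ lie in $[2,3]$. So $2$ is known, and $L/D\in(1,2)$ makes $1$ known.

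We claim that $(i,i+1]$ meets $E$ for every integer $2\le i\le L/2-1$. Otherwise it lies in an interior gap of length greater than $1$, so $jj'<L$.

In the first case this contradicts $jj'\ge2(D-1)\ge L$. In the second case $3(D-2)\ge L$, so one denominator is $2$ and the gap ends at $L/2$. Since $L$ is odd, the gap has length at least $3/2$. But its length is at most $L/(2D-2)<3/2$.

By the claim and induction, all integers up to $L/2$ are known. The symmetric argument handles the others.

**Part (d), with $\alpha=2$.** Here $2D\le L\le3D-1$ and $D\ge7$. We first show that the known points of $E\cup\mathbb Z$ divide $[0,L]$ into intervals that each overlap at most two of the intervals $(i-1,i)$.

For the end gaps it suffices that $2$, and symmetrically $L-2$, be known. If $L\le3D-3$, both $L/D$ and $L/(D-1)$ lie in $[2,3]$. Otherwise $L/(D-1)$ and $L/(D-2)$ lie in $[3,4]$. Then $3$ is known, and $L/D\in[2,3)$ makes $2$ known.

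An interior gap that overlaps three unit intervals has length at least $1+1/j+1/j'$, since its endpoints are multiples of $1/j$ and $1/j'$. This gives
$$L+1\ge(j+1)(j'+1)\ge3D.$$
So $L=3D-1$ and $\{j,j'\}=\{2,D-1\}$, with $D$ even. In that case $E$ contains
$$\frac L2\pm\frac{L}{2(D-1)}\qquad\text{and}\qquad\frac L2\pm\frac{L}{2(D-3)}.$$
Their distances from $L/2$ lie in $[\frac32,\frac52]$. The integers $L/2\pm3/2$ are therefore known, and they divide these gaps as required.

Now consider one interval of the division. If it overlaps a single unit interval, first moments give $p_i-q_i=o(\varepsilon)$. Otherwise, for fixed $w_1,w_2>0$,
$$\|w_1(\delta_{p_i}-\delta_{q_i})+w_2(\delta_{p_{i+1}}-\delta_{q_{i+1}})\|=o(\varepsilon^2).$$
Put $\xi=p_{i+1}-p_i$ and $\xi'=q_{i+1}-q_i$. Comparing covariances gives $\xi\xi^{\mathsf T}-\xi'\xi'^{\mathsf T}=o(\varepsilon^2)$. Along a subsequence, $\xi=\pm\xi'+o(\varepsilon)$.

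Suppose the sign is negative. Since $\xi-\xi'=O(\varepsilon)$, all four tokens are within $O(\varepsilon)$ of each other. By (2) and Taylor expansion,
$$c(|\xi|+|\xi'|)\le h(p_{i+1})-h(p_i)+h(q_{i+1})-h(q_i)=\nabla h(p_i)\cdot(\xi+\xi')+O(\varepsilon^2)=o(\varepsilon).$$
So $\xi-\xi'=o(\varepsilon)$ for either sign. The weighted means also agree up to $o(\varepsilon)$, and hence so do both tokens. ∎

### C.2 Proof of Theorem 3

Let $c\le1$ be the constant of Theorem 1, and put $\eta'=c\eta^3/32$. Rounding words and weights gives an $\eta'$-net of $(\mathcal P_L,W)$ with at most $(C/\eta')^{(d+1)L}$ points.

Consider a pair of net points at distance $W'\ge\eta/2$. By Theorem 1 and Chernoff's inequality, at least $cW'R/2$ of the random documents have $|G|\ge cW'^3$, except with probability $e^{-c\eta R/16}$. For the stated $R$, this holds for all such pairs with probability at least $1-\beta$.

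Now let $W=W(x,y)\ge\eta$. The nearest net points have $W'\ge W/2$, and passing to them changes $G$ by at most $2\eta'$. So at least $cWR/4$ features have $|G|\ge cW^3/16$. This proves the first assertion.

For the second, take a 4-matched pair from Appendix B at distance $\eta$, so that $r\asymp\eta$. Since $\mathbb P(B)=O(r)$, with probability tending to $1$ no sampled document lies in $B$. Also
$$\mathbb E[G^2\mathbf 1_{B^c}]\le Cr^2\,\mathbb Et^{11/2}=o(r^7).$$
Markov's inequality gives $|Z(x)-Z(y)|=o(\eta^{7/2})$ in probability. ∎

### C.3 Proof of Proposition 4

The upper bound is the triangle inequality. If the lower bound fails, take a sequence with kernel distance at most $2^{-n}\varepsilon$. By Fubini's theorem there is a regular $u$ such that $G=o(\varepsilon)$ for almost every $\lambda$.

Sort the tokens $p_i$ and $q_i$ by $h_u$. On $[(i-1)/L,\,i/L]$ the function $G$ is affine in $\lambda$, with slope $h_u(p_i)-h_u(q_i)$. Each slope is therefore $o(\varepsilon)$. By (2), $W(x,y)=o(\varepsilon)$, a contradiction. ∎
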